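\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\ba}{{\bf a}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bp}{{\bf p}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{No continuum neural network can multiply $m$ variables with fewer than $2^{m-1}$ creases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A continuum neural network with the rectified linear unit (ReLU) activation function is a one-parameter family of hidden units. Each unit switches on across a hyperplane, which we call its crease.
We ask how many creases must pass through a typical input when the network represents a given polynomial.
Assuming only that the parameters are measurable, we show that if this number is finite, then the units lie on an algebraic curve, and we determine which curves represent which polynomials.
The product of $m$ variables needs exactly $2^{m-1}$ creases.
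A general polynomial of degree $d$ in two variables locally needs $d/\sqrt2+O(1)$ creases, but more than $d-\sqrt{2d}$ if they form parallel families.
For special polynomials, letting the creases turn saves a factor of $d-O(\sqrt d)$, and it never saves more than a factor of $d$.
\end{abstract}

\maketitle

\section*{Introduction}

Neural networks with one hidden layer approximate every continuous function on a compact set~\cite{Cy,P}.
When the sum over the hidden units is replaced by an integral, approximation becomes exact representation: a smooth function of $m$ variables is a superposition of units indexed by all hyperplanes~\cite{M,SM,OWSS}.
Much less is known about what a thin set of units can represent.
For piecewise linear functions on the whole space, an integral of ReLU units achieves no more than a finite sum~\cite{Mc}. A nonlinear polynomial, on the other hand, always needs infinitely many units.

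Inoue, Futamura, and Ninomiya considered the thinnest continuum, a one-parameter family of units~\cite{IFN}.
They showed that it represents every smooth function of one variable, and argued that it cannot represent $xy$ on a square with a corner at the origin.
Their argument takes place in a region where only one unit switches on at each input, so that the Hessian has rank at most one.
Two switching units remove the obstruction, because $4xy=(x+y)^2-(x-y)^2$.
This suggests a question: how many units must switch at each input in order to represent a given polynomial?
For $x_1\cdots x_m$, the rank of the Hessian shows only that $m$ are needed.

If the units switch across families of parallel hyperplanes, the question is a version of Waring's problem.
In that case, the product needs $2^{m-1}$ directions~\cite{RS,CCG}, and inhomogeneous polynomials were studied by Schinzel~\cite{Sch}.
A related exponential bound holds for finite networks with a smooth activation function~\cite{LTR}.
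These results do not cover hyperplanes that turn as the parameter varies, because the contribution of one such family need not be a polynomial.
We shall see that turning does change the answer for most polynomials of high degree in two variables, but not for the product.

\section*{Materials and methods}

Let $\phi(s)=\max\{s,0\}$, and let $\Omega\subset\mathbb{R}^m$ $(m\ge2)$ be a nonempty bounded convex open set.
We consider representations
\begin{equation}
\label{eq:net}
f(\bx)=A(\bx)+\sum_{j=1}^J\beta_j\phi({\bf c}_j\bx-\zeta_j)+\int_0^Lb(\xi)\phi(\ba(\xi)\bx-\theta(\xi))\,d\xi\qquad(\bx\in\Omega),
\end{equation}
where $\ba$, $b$, and $\theta$ are Borel functions and $|b|(|\ba|+|\theta|)$ is integrable.
Here and below, $A$ denotes an affine function that may change from line to line.
The network in~\cite{IFN} has $\theta(\xi)=\xi$.
The {\it crease} of a unit with $b\ba\ne0$ is the hyperplane $\ba\bx=\theta$, which we identify with the point $[\ba:\theta]$ of the projective space $\mathbb{P}^m$.
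Let $n(\bx)$ be the number of distinct creases through $\bx$.
By the area formula, $n$ is finite almost everywhere if $(\ba,\theta)$ is Lipschitz continuous and $\ba$ has no zeros.

Throughout, $f$ is a polynomial of degree $d\ge2$, and $f_k$ is its homogeneous part of degree $k$.
We define the {\it crease number} $\kappa(f)$ as the least $N$ such that Eq~(\ref{eq:net}) holds, for some $\Omega$, with $n\le N$ on a subset of $\Omega$ of positive measure.
Thus, every representation on every domain has $n\ge\kappa(f)$ almost everywhere.
For comparison, let $R(f)$ be the least $R$ such that $f=A+\sum_{j=1}^Rg_j(\ba_j\bx)$ with real vectors $\ba_j$ and polynomials $g_j$ of one variable.
For a homogeneous polynomial (a form), this is the real Waring rank.
Because $g_j(s)=A+\int g_j''(\xi)\phi(s-\xi)d\xi$ on any bounded interval, $R(f)$ families of parallel creases suffice on every $\Omega$.

We first characterize analytic networks and then reduce Eq~(\ref{eq:net}) to them.
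The algebraicity of analytic networks is an instance of the converse of Abel's theorem~\cite{G,HP}, and our proof of it follows the method of moments used by Weimann~\cite{W}.
The link between integrals over algebraic varieties and differential equations with constant coefficients is also known in complex analysis~\cite{HPo}.
The additions here are the passage to measurable parameters, the real criterion for polynomials, and the counts in the next section.

Consider, near the origin, a sum of $N$ networks of the type in~\cite{IFN}:
\begin{equation}
\label{eq:an}
f(\bx)=A(\bx)+\sum_{i=1}^N\int_{-\delta}^{\delta}b_i(\xi)\phi(\ba_i(\xi)\bx-\xi)\,d\xi,
\end{equation}
where $\ba_i$ and $b_i$ are real analytic and the vectors $\ba_i(0)$ are nonzero and pairwise nonparallel.
For small $\bx$, the equation $\xi=\ba_i(\xi)\bx$ has exactly one root $\eta_i(\bx)$.
The Hessian of the $i$th term is
\begin{equation}
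\label{eq:hess}
\left.\frac{b_i\,\ba_i\otimes\ba_i}{1-\ba_i'\bx}\right|_{\xi=\eta_i(\bx)}
=\frac1{2\pi\sqrt{-1}}\oint\frac{b_i(\xi)\,\ba_i(\xi)\otimes\ba_i(\xi)}{\xi-\ba_i(\xi)\bx}\,d\xi,
\end{equation}
where the contour is a small circle around $0$.
Expanding the denominator, we find that the Taylor term of degree $k\ge2$ of the $i$th network is $\Res_{\xi=0}\xi^{1-k}b_i(\ba_i\bx)^k/(k(k-1))$.
We therefore set
\begin{equation}
\label{eq:tilde}
\tilde f=\sum_{k=2}^d\frac{f_k}{(k-2)!},\qquad \Lambda(Q)=\bigl(Q(\partial)\tilde f\bigr)(0)
\end{equation}
for polynomials $Q(\ba)$.
Because $Q(\partial)(\ba\bx)^k=k!\,Q(\ba)$ for a form $Q$ of degree $k$, Eq~(\ref{eq:an}) holds for some $A$ if and only if
\begin{equation}
\label{eq:res}
\Lambda(Q)=\sum_{i=1}^N\Res_{\xi=0}\ \xi\,b_i(\xi)\,Q\bigl(\ba_i(\xi)/\xi\bigr)\qquad\mbox{for every }Q.
\end{equation}
Both sides vanish when $Q$ is affine.

After a rotation, the last components of the $\ba_i(0)$ are nonzero.
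Because $\phi(cs)-|c|\phi(s)$ is linear in $s$, we can divide the argument of $\phi$ by the last component of $\ba_i$ and take the new bias as the parameter.
Thus, we may assume that $\ba_i=(\bu_i,1)$.
The same operation restores this form after any small motion of the origin and the axes.
Now take $Q=a_1^{\alpha_1}\cdots a_{m-1}^{\alpha_{m-1}}a_m^k$ in Eq~(\ref{eq:res}).
The left side vanishes for $k>d$, and the right side is the coefficient of $\xi^{|\alpha|+k-2}$ in $\sum_ib_i\bu_i^\alpha$.
Hence,
\begin{equation}
\label{eq:mom}
\sum_{i=1}^Nb_i(\xi)\bu_i(\xi)^\alpha\ \mbox{ is a polynomial in $\xi$ for every multi-index $\alpha$.}
\end{equation}

We shall twice recover points from their moments by Prony's classical method.
Let $w_1,\cdots,w_N$ be nonzero.
The matrix $(\sum_iw_iv_i^{j+k})_{0\le j,k<N}$ is invertible exactly when $v_1,\cdots,v_N$ are distinct.
In that case, the linear system $\sum_iw_iv_i^jE(v_i)=0$ $(0\le j<N)$ gives the coefficients of $E(T)=\prod_i(T-v_i)$ as rational functions of the moments $\sum_iw_iv_i^j$.
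For any further numbers $g_i$, we have
\begin{equation}
\label{eq:prony}
w_ig_i=\frac{G(v_i)}{E'(v_i)},\qquad G(T)=\sum_{l=1}^Nw_lg_l\frac{E(T)-E(v_l)}{T-v_l},
\end{equation}
and the coefficients of $G$ are polynomials in those of $E$ and in the moments $\sum_lw_lg_lv_l^j$.

Suppose that Eq~(\ref{eq:an}) holds with all $b_i(0)\ne0$.
Let $C$ be the Zariski closure of the arcs $[\ba_i(\xi):\xi]$ in the complex projective space.
We apply Prony's method with $w_i=b_i(\xi)$ and $v_i=v(\bu_i(\xi))$, where the linear form $v$ separates the points $\bu_i(0)$.
By Eq~(\ref{eq:mom}), the coefficients of $E$ are rational in $\xi$.
By Eq~(\ref{eq:prony}), $\bu_i$ is a rational function of $(\xi,v_i)$, and it is the same function for every $i$.
Therefore, $C$ is an algebraic curve on which $\theta/a_m$ takes a general value at exactly $N$ points.

It follows that $\deg C=N$ provided that $C$ misses the subspace $a_m=\theta=0$, that is, provided that no hyperplane belonging to $C$ contains the $x_m$ axis.
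The lines contained in such hyperplanes form a family of dimension at most $2m-3$, whereas all lines form a family of dimension $2m-2$.
A small motion of the origin and the axes thus achieves the proviso.
It only replaces the analytic arcs by subarcs, which have the same closure.
Hence, $\deg C=N$ in all cases.

This leads to the following definition.
Let $C\subset\mathbb{P}^m$ be a reduced, possibly reducible, algebraic curve of degree $N$ defined over $\mathbb{R}$.
We call $C$ {\it admissible} for $f$ at a point if, with that point as the origin, the following conditions hold.
\begin{itemize}
\item[(i)] $C$ meets $\theta=0$ in exactly $N$ distinct points, all of which are real. It then crosses $\theta=0$ transversally in $N$ real analytic branches $[\ba_i(\xi):\xi]$, and every component contains one of them.
\item[(ii)] $\Lambda(Q)=0$ for every polynomial $Q$ such that $Q(\ba_i(\xi)/\xi)=O(1/\xi)$ as $\xi\to0$ for all $i$.
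\end{itemize}
In the affine chart $\theta=1$, condition (i) says that $C$ has $N$ real asymptotic directions, and (ii) says that $\Lambda$ annihilates the polynomials of at most linear growth along $C$.
The curve constructed above is admissible by Eq~(\ref{eq:res}).

Conversely, let $C$ be admissible at the origin, and normalize its branches so that $\ba_i=(\bu_i,1)$.
By (ii), $\Lambda(Q)$ depends only on the polar parts of the $N$ Laurent series $\xi Q(\ba_i/\xi)$.
We extend it linearly to all $N$-tuples of polar parts.
Every linear functional on polar parts is the residue of the product with a formal power series.
Thus, Eq~(\ref{eq:res}) holds with real formal power series $b_i$, and so does Eq~(\ref{eq:mom}).
In particular, $\sum_ib_i\,v(\bu_i)^j$ is a polynomial for $0\le j<N$.
The Vandermonde matrix $(v(\bu_i(\xi))^j)$ is analytic and invertible at $\xi=0$, so the series $b_i$ converge.
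Hence, Eq~(\ref{eq:an}) holds.
Placing its $N$ intervals end to end gives Eq~(\ref{eq:net}) with $n\le N$ near the origin.

Next, we turn to a general network, Eq~(\ref{eq:net}), with $n\le N$ on a set of positive measure.
A unit whose crease misses $\Omega$ is affine on $\Omega$, and $\phi(s)=(|s|+s)/2$.
Hence,
\[
f(\bx)=A(\bx)+\frac12\int|\ba\bx-\theta|\,d\mu(H),
\]
where $\mu$ is a finite signed measure carried by the creases $H=\{\ba\bx=\theta\}$ that meet $\Omega$, normalized by $|\ba|=1$.
We call $\mu$ the {\it weight measure}.
Let $\sigma_H=\delta(\ba\bx-\theta)$ be the surface measure on $H\cap\Omega$.
For a bounded even Borel function $\chi$ on the unit sphere, we define the measure
\[
M_\chi=\int\chi(\ba)\,\sigma_H\,d\mu(H)
\]
on $\Omega$. In particular, $\partial_j\partial_kf=M_{a_ja_k}$.
Let $\mathcal{E}$ be the algebra of restrictions to the sphere of forms of even degree. It is dense in the even continuous functions.
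Because $\sigma_H$ is a distribution in the single variable $\ba\bx$, a form $\chi$ of degree $2k$ satisfies
\begin{equation}
\label{eq:ell}
\Delta^kM_\chi=\chi(\partial)M_1=\chi(\partial)\Delta f .
\end{equation}
By elliptic regularity, $M_\chi$ is a real analytic function on $\Omega$ for every $\chi\in\mathcal{E}$, however rough the network is.

We disintegrate the measure $\hat\mu=\int\sigma_H\otimes\delta_{[\ba]}\,d\mu(H)$ on $\Omega\times\mathbb{RP}^{m-1}$ over $\Omega$.
Above the part of the base measure that is singular to the Lebesgue measure, the fiber measures annihilate a countable basis of $\mathcal{E}$, and hence they vanish.
Thus, there are signed measures $\mu_\bx$ with $M_\chi(\bx)=\int\chi\,d\mu_\bx$ almost everywhere, and $\mu_\bx$ is carried by the normals of the creases through $\bx$.
For almost every $\bx$, the rank of the bilinear form $(\chi,\psi)\mapsto M_{\chi\psi}(\bx)$ on $\mathcal{E}$ equals the number of points in the support of $\mu_\bx$.
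Its minors are analytic in $\bx$.
Those of size $N+1$ vanish on a set of positive measure, and hence identically.
Replacing $N$ by the largest size of a minor that does not vanish identically, we conclude that $\mu_\bx$ consists of exactly $N$ atoms for almost every $\bx\in\Omega$.

We take such a point as the origin and choose $\psi\in\mathcal{E}$ that separates its atoms.
The matrix $(M_{\psi^{j+k}})_{0\le j,k<N}$ remains invertible nearby, and the corresponding polynomial $E$ keeps $N$ simple real roots.
Prony's method, applied to the moments $M_{\chi\psi^j}$ with $\chi=1$ and $\chi=a_ka_l$, then shows that the masses $w_i(\bx)\ne0$ and the positions of the atoms agree almost everywhere with analytic functions near the origin.

After a rotation, we write $\bx=(\bz,y)$ and the atoms as $[(\bu_i(\bx),1)]$, and we set $\gamma_i=w_i/(1+|\bu_i|^2)$.
The operator $\partial_{z_j}-u_j\partial_y$ annihilates $\sigma_H$ when $H$ has the normal $(\bu,1)$.
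Thus, for every smooth compactly supported $g$,
\[
\partial_{z_j}\sum_i\gamma_i\,g(\bu_i)=\partial_y\sum_i\gamma_i\,u_{ij}\,g(\bu_i).
\]
Choosing $g$ equal to $1$ or to a coordinate near one atom, and to $0$ near the others, we obtain
\begin{equation}
\label{eq:transport}
\partial_{z_j}\gamma_i=\partial_y(u_{ij}\gamma_i),\qquad(\partial_{z_j}-u_{ij}\partial_y)\bu_i=0.
\end{equation}
The second equation says that $\bu_i$ is constant along the hyperplane through $\bx$ with normal $(\bu_i(\bx),1)$.
Hence, with $\ba_i(\xi)=(\bu_i(0,\xi),1)$, we have $(\bu_i(\bx),1)=\ba_i(\eta_i(\bx))$, where $\eta_i$ is defined as before.
The function $\partial_y\eta_i=1/(1-\ba_i'(\eta_i)\bx)$ also solves the first equation, because $\partial_{z_j}\eta_i=u_{ij}\partial_y\eta_i$.
The ratio $\gamma_i/\partial_y\eta_i$ is therefore constant along the same hyperplanes, and it equals $b_i(\eta_i)$ with $b_i(\xi)=\gamma_i(0,\xi)$.
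The Hessian of $f$, which is $\sum_i\gamma_i\,(\bu_i,1)\otimes(\bu_i,1)$, is thus the sum of the expressions in Eq~(\ref{eq:hess}).
We have arrived at Eq~(\ref{eq:an}) with $b_i(0)\ne0$, and hence at an admissible curve $C$ of degree $N$.

This curve controls the network on all of $\Omega$.
If a real form $P(\ba,\theta)$ vanishes on $C$ and $\chi\in\mathcal{E}$, then $\int\chi(\ba)P(\ba,\ba\bx)^2d\mu_\bx(\ba)$ agrees almost everywhere with an analytic function of $\bx$.
That function vanishes near the origin, and hence on $\Omega$.
Thus, $\hat\mu$ is carried by the pairs with $[\ba:\ba\bx]\in C$.
The image of $\hat\mu$ under $(\bx,[\ba])\mapsto[\ba:\ba\bx]$ is $\sigma_H(\Omega)\,d\mu(H)$, so $\mu$ is carried by $C$.

We have proved the following criterion.
{\it If Eq~(\ref{eq:net}) holds with $n\le N$ on a set of positive measure, then the weight measure is carried by an algebraic curve of degree at most $N$ that is admissible for $f$ at some point of $\Omega$.
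Conversely, a curve of degree $N$ that is admissible at a point gives a representation with $n\le N$ near that point.
In particular, $\kappa(f)$ is the least degree of an admissible curve.}

One consequence of admissibility does not depend on the origin.
The polynomials vanishing on $C$ form an ideal, so (ii) implies
\begin{equation}
\label{eq:apolar}
P(\partial,1)\tilde f=0\qquad\mbox{for every form $P(\ba,\theta)$ vanishing on $C$.}
\end{equation}
To move the origin, we put $F(\bx,s)=sf(\bx/s)$ for $s>0$.
For a form $P$ of degree $k\ge2$, Eq~(\ref{eq:tilde}) gives
\begin{equation}
\label{eq:laplace}
P(\partial_\bx,-\partial_s)F=\int_0^\infty\tau^{k-2}e^{-\tau s}\bigl(P(\partial,1)\tilde f\bigr)(\tau\bx)\,d\tau ,
\end{equation}
which vanishes only if $P(\partial,1)\tilde f=0$.
Moving the origin to $\bx_0$ is the linear substitution $\bx\mapsto\bx-s\bx_0$.
It acts on $(\partial_\bx,-\partial_s)$ exactly as it acts on $(\ba,\theta)$, namely by $\theta\mapsto\theta-\ba\bx_0$.
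Forms of degree less than two can be multiplied by $\theta^2$.
Hence, Eq~(\ref{eq:apolar}) holds for every choice of the origin.

\section*{Results and Discussion}

We begin with multiplication and show that, for positive integers $\alpha_2,\cdots,\alpha_m$,
\begin{equation}
\label{eq:product}
\kappa(x_1x_2^{\alpha_2}\cdots x_m^{\alpha_m})=\prod_{i=2}^m(\alpha_i+1),\qquad\mbox{in particular}\qquad\kappa(x_1\cdots x_m)=2^{m-1}.
\end{equation}
{\it Moreover, if a network represents $x_1\cdots x_m$ with $n=2^{m-1}$ on a set of positive measure, then its weight measure is carried by $2^{m-1}$ families of parallel hyperplanes.}

The upper bound is known~\cite{CKOV}.
We apply to $(x_1+s_2x_2+\cdots+s_mx_m)^d$, in each variable $s_i$, the divided difference at $\alpha_i+1$ distinct real nodes with sum zero.
It annihilates $s_i^k$ for $k<\alpha_i$ and for $k=\alpha_i+1$, so only the required monomial survives.

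For the other assertions, we carry the arguments of~\cite{CCG} and~\cite{RS} over from finite sets to curves.
Let $S_k$ be the space of complex forms of degree $k$ in $(\ba,\theta)$, and let $I(C)_k$ consist of those vanishing on a curve $C$.
For large $k$, the dimension of $S_k/I(C)_k$ is $k\deg C$ plus a constant.
Hence, if a form $q$ of degree $e$ vanishes on no component of $C$, then
\begin{equation}
\label{eq:bezout}
\dim S_k/\bigl(I(C)_k+qS_{k-e}\bigr)=e\deg C\qquad\mbox{for large }k.
\end{equation}
Let $C$ be admissible for the monomial $f$, and note that $\tilde f$ is a multiple of $f$.
Let $C'$ be the union of the components that are not contained in $a_1=0$.
If $P$ vanishes on $C'$, then $a_1P$ vanishes on $C$.
By Eq~(\ref{eq:apolar}), $P(\partial,1)$ annihilates $g=\partial_1f=x_2^{\alpha_2}\cdots x_m^{\alpha_m}$, and so does $\partial_1$.
Thus, $P\mapsto P(\partial,1)g$ maps $S_k/(I(C')_k+a_1S_{k-1})$ onto the span of all derivatives of $g$ when $k$ is large.
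This span has dimension $\prod_{i\ge2}(\alpha_i+1)$, and Eq~(\ref{eq:bezout}) proves Eq~(\ref{eq:product}).

Now let $f=x_1\cdots x_m$ and $\deg C=2^{m-1}$.
Suppose that $[a_1^2:\cdots:a_m^2]$ is not constant on some component.
Then there is a point $p\in C$ with $\ba\ne0$ at which its value differs from all the constant values that it takes on other components.
A general form $q=\sum_i\lambda_ia_i^2$ with $q(p)=0$ vanishes on no component, and $q(\partial)f=0$.
The map $P\mapsto(P(\partial,1)f,P(p))$ is therefore defined on the quotient in Eq~(\ref{eq:bezout}).
Its image has dimension $2^m+1$, because the derivatives of $f$ span $2^m$ dimensions and a high power of a suitable $a_i$ annihilates $f$ without vanishing at $p$.
This contradicts $2\deg C=2^m$.
Hence, the direction $[\ba]$ is constant on every component, as claimed.

Eq~(\ref{eq:product}) also forces the family of units to be long.
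Let $\Omega=(0,1)^m$ and $|\ba|=1$, and let $(\ba,\theta)$ be Lipschitz continuous.
A hyperplane section of the cube has area at most $\sqrt m$, so the area formula gives
\[
2^{m-1}\le\int_\Omega n\,d\bx\le\int_0^L\!\!\int|\ba'\bx-\theta'|\,d\sigma_{H(\xi)}\,d\xi\le(m+1)\int_0^L|(\ba',\theta')|\,d\xi .
\]

Next, we determine how much can be gained by letting the creases turn.
Let $\underline{R}(f_d)$ be the border rank of the leading form, that is, the least $r$ such that $f_d$ is a limit of sums of $r$ $d$th powers of complex linear forms.
We show that every polynomial satisfies
\begin{equation}
\label{eq:sandwich}
\underline{R}(f_d)\le\kappa(f)\le R(f)\le d\,(\kappa(f)-1)+1 .
\end{equation}
The middle inequality was noted above.
For the other two, let $C$ be an admissible curve of degree $N=\kappa(f)$.
We take the corresponding point as the origin and work in the chart $\theta=1$.

For the first inequality, we may assume that $a_m\ne0$ at the $N$ points at infinity.
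The complex coordinate ring $B$ of the affine curve is then a free $\mathbb{C}[a_m]$-module of rank $N$.
For general $\epsilon$, the quotient $B/(a_m-\epsilon)$ is the ring of functions on $N$ distinct points $\bp_i(\epsilon)$.
Consider the forms $Q(\ba;\epsilon)$ of degree $d$ in $\ba$ whose coefficients are polynomials in $\epsilon$.
The substitution $\epsilon=a_m$ maps this free $\mathbb{C}[\epsilon]$-module to $B$.
By the Smith normal form, the kernel has a basis $\{Q_j\}$ that is linearly independent at every $\epsilon$.
For general $\epsilon$, it spans all forms of degree $d$ that vanish at the $\bp_i(\epsilon)$.
The space $W_\epsilon$ of forms of degree $d$ annihilated by all $Q_j(\partial;\epsilon)$ thus depends continuously on $\epsilon$, and for general $\epsilon$ it is spanned by the $N$ powers $(\bp_i(\epsilon)\bx)^d$.
Now $\Lambda(Q_j(\ba;a_m))=0$, and $Q_j(\ba;a_m)-Q_j(\ba;0)$ has only terms of degree greater than $d$.
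Hence, $f_d\in W_0$, which proves that $\underline{R}(f_d)\le N$.

For the last inequality, let $C_1,\cdots,C_r$ be the components through $\ba=0$, and let $N_1,\cdots,N_r$ be their degrees.
Choose $Q_0$ vanishing on the other components with $Q_0(0)\ne0$.
Because $Q_0(\partial)$ is injective on polynomials, Eq~(\ref{eq:apolar}) shows that $r\ge1$ and that $Q(\partial)\tilde f=0$ whenever $Q$ vanishes on $C_1,\cdots,C_r$.
On each $C_i$, we choose $d(N_i-1)+1$ nonzero real points, which is possible by (i).
Suppose that a form $Q(\ba)$ of degree $k$, with $2\le k\le d$, vanishes at all these points.
It also vanishes to order $k$ at $0$, and $d(N_i-1)+1+k>kN_i$.
By B\'ezout's theorem, $Q$ vanishes on every $C_i$, so $Q(\partial)f_k=0$.
By duality, $f_k$ is a linear combination of the powers $(\bp\bx)^k$, where $\bp$ runs over the chosen points.
There are at most $d(N-1)+1$ of them, and Eq~(\ref{eq:sandwich}) follows.

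We call a property {\it general} if it holds outside a proper algebraic subset.
By Eq~(\ref{eq:sandwich}), the crease number of a general form is at least the general complex Waring rank.
Equality holds on a nonempty open set, because the sums of that many real powers contain an open set of real forms.
This rank is $\lceil\binom{m+d-1}{d}/m\rceil$, except for $d=2$ and $(m,d)=(3,4),(4,4),(5,4),(5,3)$~\cite{AH}.

The last inequality in Eq~(\ref{eq:sandwich}) is nearly attained.
{\it For all $d>m\ge2$, there is a polynomial of degree $d$ in $m$ variables with}
\begin{equation}
\label{eq:gap}
\kappa(f)\le m,\qquad R(f)\ge(d+1-m)(m-1)+1 .
\end{equation}
With $m$ close to $\sqrt d$, the ratio $R/\kappa$ is thus $d-O(\sqrt d)$.

To construct $f$, we take a polynomial $g(t)$ of degree $m$ with $m$ distinct real roots and $g(0)=1$, and put $\bp(t)=(t,t^2,\cdots,t^m)/g(t)$.
This is a rational normal curve of degree $m$ that satisfies (i).
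Let $\Lambda(Q)$ be the coefficient of $t^d$ in the Taylor series of $g(t)Q(\bp(t))$.
If $Q$ grows at most linearly along the curve, then $gQ(\bp)$ has no finite poles and is $O(t^m)$ at infinity, so $\Lambda(Q)=0$.
In particular, $\Lambda$ annihilates affine polynomials.
It also annihilates all forms of degree greater than $d$, and $\Lambda(a_1^d)=1$.
Hence, $\Lambda$ comes through Eq~(\ref{eq:tilde}) from a polynomial $f$ of degree $d$ for which the curve is admissible.

Now suppose that $f=A+\sum_{j=1}^Rg_j(\ba_j\bx)$.
If a form $Q$ vanishes at all the $\ba_j$, then $\Lambda(a_1^kQ)=0$ for every $k\ge0$.
Thus, $Q(\bp(t))$ vanishes to order greater than $d$ at $t=0$.
We build such a $Q$ from linear factors $l$.
The order of $l(\bp(t))$ is at most $m$, and it is one if $l({\bf e}_1)\ne0$.
As long as the remaining $\ba_j$ span $\mathbb{R}^m$, some $m-1$ of them complete ${\bf e}_1$ to a basis. We remove these by a factor of order one.
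When the remaining vectors no longer span, one last factor removes them all.
If there are $r$ steps of the first kind, then $r+m\ge d+1$ and $R\ge r(m-1)+1$.
This proves Eq~(\ref{eq:gap}).

For example, $m=2$, $d=4$, and $g=1-t^2$ give, after a translation, the identity
\[
\frac{x^4}{12}+\frac{x^2y}2+\frac{y^2}2=\int_{-2}^2|\xi|\,\phi(\xi x+y-\xi^2)\,d\xi\qquad(0\le x,y\le1).
\]
Its creases are tangent to a parabola, and two of them pass through each point of the open square. With parallel families, four are needed.

Finally, we consider two variables, where the criterion reduces to a single differential equation.
{\it A plane curve $P(a_1,a_2)=0$ of degree $N$ is admissible at the origin if and only if the leading form of $P$ has $N$ distinct real linear factors and $P(\partial)\tilde f=0$.}
Necessity follows from (i) and Eq~(\ref{eq:apolar}).
For sufficiency, let $Q$ have degree at least two and grow at most linearly along the curve.
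Its leading form vanishes in the $N$ asymptotic directions, so it is divisible by that of $P$.
Subtracting a multiple of $P$ lowers the degree of $Q$.
By induction, $Q$ is affine modulo $P$, and $\Lambda(Q)=0$.

This extends Sylvester's rule for binary forms, and it shows that $\kappa(f)=R(f)$ when $f$ is such a form.
Indeed, let $P=\sum_j\theta^jP_j(\ba)$ be the homogeneous equation of a curve that is admissible at $\bx_0$.
By Eq~(\ref{eq:apolar}) and homogeneity, each $P_j(\partial)$ annihilates $f$.
Hence, so does the form $P(\ba,\ba\bx_0)$, which has $N$ distinct real linear factors, and $R(f)\le N$ follows by duality.

Inhomogeneous polynomials behave differently. We set
\[
\ell=\left\lfloor\frac{(d+2)^2}4\right\rfloor,\qquad N_d=\left\lfloor\frac{\sqrt{8\ell+1}-1}2\right\rfloor=\frac d{\sqrt2}+O(1).
\]
{\it A general polynomial of degree $d$ in two variables satisfies}
\begin{equation}
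\label{eq:plane}
N_d\le\kappa(f)\le N_d+1,\qquad R(f)>d-\sqrt{2d}.
\end{equation}
{\it It is represented with $N_d+1$ creases near every point, and $\kappa(f)=N_d$ on a nonempty open set of polynomials.}

Let $t(k)=(k+1)(k+2)/2$ be the dimension of the space of polynomials of degree at most $k$, with $t(k)=0$ for $k<0$.
Then $\ell=\min_j\{t(j-1)+t(d-j)\}$, and $N_d$ is the least $N$ with $t(N)>\ell$.
Let $h(k)$ be the dimension of $\{P(\partial)\tilde f:\deg P\le k\}$.
There are $t(j-1)$ derivatives of order less than $j$, and all others have degree at most $d-j$.
Thus, $h(k)\le\ell$ for every $f$ and every $k$.
We claim that, for general $f$,
\begin{equation}
\label{eq:hilbert}
h(k)=\min\{t(k),\ell\}\qquad(k\le N_d).
\end{equation}

Let $V$ be the space of all $\tilde f$, that is, of polynomials of degree at most $d$ without affine part.
Suppose that the lowest homogeneous part $P_j$ of $P\ne0$ has degree $j$.
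If $P(\partial)\tilde f=0$, then $P_j(\partial)f_d=0$, so $j\ge2$ for general $f$.
For $j\ge2$, the operator $P(\partial)$ maps $V$ onto the polynomials of degree at most $d-j$.
Indeed, $P_j(\partial)$ is surjective in each degree because it is adjoint to multiplication by $P_j$, and the other terms lower the degree further.
Hence, the pairs $(P,\tilde f)$ with $\deg P\le k$, lowest degree $j$, and $P(\partial)\tilde f=0$ form a vector bundle $X_{j,k}$ over the set of such $P$.
Its dimension is
\[
\dim V+t(k)-t(j-1)-t(d-j)\le\dim V+t(k)-\ell .
\]
The fiber of $X_{j,k}$ over a general $\tilde f$ therefore has dimension at most $t(k)-\ell$, and it is empty if this number is negative.
Thus, the kernel of $P\mapsto P(\partial)\tilde f$ has dimension at most $\max\{0,t(k)-\ell\}$, which proves Eq~(\ref{eq:hilbert}).

By Eq~(\ref{eq:hilbert}), no nonzero $P$ of degree less than $N_d$ annihilates $\tilde f$.
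Eq~(\ref{eq:apolar}) then gives $\kappa(f)\ge N_d$.
We also have $h(N_d)=\ell$, and this holds for every origin, because Eq~(\ref{eq:laplace}) identifies $h(k)$, for $k\ge2$, with the dimension of the span of the $k$th derivatives of $F$.
Thus, the derivatives of order at most $N_d$ span all derivatives of $\tilde f$.
Given any product $P_0$ of $N_d+1$ distinct real linear factors, there is consequently a polynomial $Q$ of degree at most $N_d$ with $P_0(\partial)\tilde f=Q(\partial)\tilde f$.
The curve $P_0-Q=0$ is admissible, so $N_d+1$ creases suffice near every point.

Because $t(N_d)>\ell$, every $\tilde f$ is annihilated by some nonzero $P$ of degree at most $N_d$.
Hence, for some $j\ge2$, the image of $X_{j,N_d}\to V$ has interior points, and this map is a submersion somewhere by Sard's theorem.
The variety $X_{j,N_d}$ is an algebraic vector bundle over a Zariski open subset of a vector space, so the map is a submersion on a dense set of real points.
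The pairs for which the leading form of $P$ has $N_d$ distinct real linear factors form a nonempty open set.
Its image therefore contains an open set of general polynomials, on which $\kappa(f)=N_d$.

It remains to bound $R=R(f)$.
A product of $R$ linear forms annihilates $\tilde f$, so $R\ge2$ for general $f$.
The pairs $(P,\tilde f)$ with $P$ a nonzero form of degree $R$ and $P(\partial)\tilde f=0$ have dimension $\dim V+R+1-t(d-R)$, and each nonempty fiber over $V$ has dimension at least one.
For general $f$, this requires $t(d-R)\le R$, and hence $R>d-\sqrt{2d}$.
This completes the proof of Eq~(\ref{eq:plane}).
For $d=100$, for example, the general crease number is $71$ or $72$, whereas at least $89$ parallel families are needed.

\section*{Conclusions}

The obstruction found in~\cite{IFN} for $xy$ is the first case of a general constraint.
Whenever a continuum network represents a polynomial with finitely many creases through each input, it is, near almost every input, a finite sum of analytic networks, Eq~(\ref{eq:an}).
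Its units lie on one algebraic curve, and its weights satisfy Eq~(\ref{eq:res}), which takes the place of the relation $b=f''$ for one variable.
Counting creases thereby becomes the problem of finding an admissible curve of least degree.

For the product of $m$ variables, the answer is $2^{m-1}$ on every domain, and only parallel families attain it.
Turning creases save a factor approaching $\sqrt2$ or more for a general polynomial in two variables, and a factor close to the degree for special polynomials.

All our lower bounds hold on every domain, but the constructions behind Eq~(\ref{eq:gap}) and Eq~(\ref{eq:plane}) are local, and we have not determined how far they extend.
We also do not know the asymptotic crease number of a general inhomogeneous polynomial in three or more variables, or whether $\kappa(f)=R(f)$ for every form.

\begin{thebibliography}{30}

\bibitem{Cy}
Cybenko G.
\newblock Approximation by superpositions of a sigmoidal function.
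\newblock Math. Control Signals Syst. 1989 2(4):303--314.

\bibitem{P}
Pinkus A.
\newblock Approximation theory of the MLP model in neural networks.
\newblock Acta Numer. 1999 8:143--195.

\bibitem{M}
Murata N.
\newblock An integral representation of functions using three-layered networks and their approximation bounds.
\newblock Neural Netw. 1996 9(6):947--956.

\bibitem{SM}
Sonoda S, Murata N.
\newblock Neural network with unbounded activation functions is universal approximator.
\newblock Appl. Comput. Harmon. Anal. 2017 43(2):233--268.

\bibitem{OWSS}
Ongie G, Willett R, Soudry D, Srebro N.
\newblock A function space view of bounded norm infinite width ReLU nets: The multivariate case.
\newblock 2019 arXiv:1910.01635.

\bibitem{Mc}
McCarty S.
\newblock Piecewise linear functions representable with infinite width shallow ReLU neural networks.
\newblock 2023 arXiv:2307.14373.

\bibitem{IFN}
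Inoue M, Futamura M, Ninomiya H.
\newblock No one-hidden-layer neural network can represent multivariable functions.
\newblock arXiv preprint, June 2020.

\bibitem{RS}
Ranestad K, Schreyer FO.
\newblock On the rank of a symmetric form.
\newblock J. Algebra. 2011 346:340--342.

\bibitem{CCG}
Carlini E, Catalisano MV, Geramita AV.
\newblock The solution to the Waring problem for monomials and the sum of coprime monomials.
\newblock J. Algebra. 2012 370:5--14.

\bibitem{Sch}
Schinzel A.
\newblock On a decomposition of polynomials in several variables.
\newblock J. Th\'eor. Nombres Bordeaux. 2002 14(2):647--666.

\bibitem{LTR}
Lin HW, Tegmark M, Rolnick D.
\newblock Why does deep and cheap learning work so well?
\newblock J. Stat. Phys. 2017 168(6):1223--1247.

\bibitem{G}
Griffiths PA.
\newblock Variations on a theorem of Abel.
\newblock Invent. Math. 1976 35:321--390.

\bibitem{HP}
Henkin G, Passare M.
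\newblock Abelian differentials on singular varieties and variations on a theorem of Lie--Griffiths.
\newblock Invent. Math. 1999 135:297--328.

\bibitem{W}
Weimann M.
\newblock La trace via le calcul r\'esiduel: une nouvelle version du th\'eor\`eme d'Abel inverse, formes ab\'eliennes.
\newblock 2004 arXiv:math/0405491.

\bibitem{HPo}
Henkin GM, Polyakov PL.
\newblock Residual $\bar\partial$-cohomology and the complex Radon transform on subvarieties of $\mathbb{C}P^n$.
\newblock 2010 arXiv:1012.4438.

\bibitem{CKOV}
Carlini E, Kummer M, Oneto A, Ventura E.
\newblock On the real rank of monomials.
\newblock Math. Z. 2017 286:571--577.

\bibitem{AH}
Alexander J, Hirschowitz A.
\newblock Polynomial interpolation in several variables.
\newblock J. Algebraic Geom. 1995 4(2):201--222.

\end{thebibliography}
\end{document}
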